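# Sharpness along the Whole GD Trajectory: Edge of Stability in Two-Layer Linear Networks without Trajectory Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under gradient descent (GD) with step size $\eta$, the sharpness of a neural network tends to rise to $2/\eta$ and then stay near that value. Li, Wang and Li (2022) proved a form of this behavior for two-layer linear networks of width quadratic in the sample size, assuming three properties of the trajectory. We analyze the same model with no assumption on the trajectory, no eigengap and no bound on the condition number. Suppose that small steps would lead to sharpness $(2+\delta)/\eta$, with $\delta$ below an absolute constant. We prove that the sharpness rises to the threshold, possibly by an arbitrarily large factor, and afterwards stays between $(2-5\delta)/\eta$ and $(2+\delta)/\eta$ up to explicit errors. GD converges to a global minimum, whose sharpness is at most $2/\eta$ for almost every admissible initialization. Consequently, linear width suffices for every initially stable step size. We show that this order of width is optimal.

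## 1 Introduction

Classical guarantees for GD require the step size $\eta$ to stay below $2/\Lambda$, where the sharpness $\Lambda$ is the largest curvature of the loss. Neural networks routinely break this requirement. Cohen et al. [3] found that the sharpness first climbs to $2/\eta$ (*progressive sharpening*). It then remains close to that value while the loss falls non-monotonically (the *edge of stability*, EOS).

Li, Wang and Li [14] studied these effects in a two-layer linear network of width $m$. Their data are $n$ samples in dimension $d$, whose Gram matrix has nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ with $\lambda_1=\Theta(n)$. Their main result, Theorem 2, requires $m\gtrsim d^2n^2/\lambda_r^2$ and $\lambda_1\ge2\lambda_2$. It also assumes three facts about the trajectory:

- the hidden layer's contribution to the kernel moves by $O(1/m)$;
- the sharpness stays a constant factor below $4/\eta$;
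- the residual has a non-negligible top component when the threshold is crossed.

The central conclusion is that a sharpness above $2(1+\rho)/\eta$ later falls below this level, for some $\rho=O(1)$. Convergence is not proved. The width $m=\Theta(n)$, at which the sharpness can change substantially, is left open in their Appendix C.4.

In this paper we remove these assumptions and follow GD from initialization to convergence.

### 1.1 Our Contributions

(Section 3.1) We prove progressive sharpening up to the threshold, a two-sided bound on the sharpness at all later times, and convergence to a global minimum. All constants are independent of the data, the dimension and the width. The theorem covers networks whose sharpness grows by an arbitrarily large factor before EOS begins.

(Section 3.2) We deduce that $m\gtrsim n/\lambda_r$ suffices for every $\eta\le2/\Lambda(0)$, which settles the linear-width question of [14]. An example shows that this order of width is necessary and that our upper bounds on the sharpness and on the loss spikes are attained.

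### 1.2 Related work

**Edge of stability.** Damian et al. [5] explain EOS by self-stabilization, assuming progressive sharpening and regularity along a reference trajectory. Detailed analyses exist for scalar networks [11, 22] and for one or two samples [9, 10].

The closest result on a whole trajectory is due to Liu et al. [15]. They treat width one, a special two-dimensional input and a clipped update. They prove convergence and confine the sharpness during EOS to $[1.5/\eta,\,4.71/\eta]$. Their example allows a larger overshoot than our theorem does. We treat unmodified GD on arbitrary realizable data.

MacDonald and Vidal [16] allow many samples, but start near a manifold of flattest minima and need a simple top eigenvalue. Catapult analyses [13, 18] start above the threshold.

**Linear networks with small steps.** Convergence in this regime is well understood; see [21] and its references. Marion and Chizat [17] and Yoo et al. [20] bound the sharpness reached by gradient flow. Our quantity $Q$ is the dataset difficulty of [20], and our formula for $\bar\Lambda$ is the wide analogue of theirs. The conservation of layer imbalance [6] and the time-warped single-neuron flow [2, 12] underlie our reference curve.

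**Tools.** We use a contraction argument in Thompson's metric [19] and the positivity of the resolvent of a completely monotone kernel [8, Chapter 5]. The almost sure avoidance of unstable minima is known [1, 4, 7]. We prove the cases of these facts that we need.

## 2 Preliminaries

**Model and data:** We use the setting of [14]. The network is $f(\mathbf x)=A^\top W\mathbf x/\sqrt m$, with $A\in\mathbb R^m$ and $W\in\mathbb R^{m\times d}$. The inputs are the columns of $X\in\mathbb R^{d\times n}$, and the label vector $Y\in\{\pm1\}^n$ lies in the range of $X^\top$. The nonzero eigenvalues of $X^\top X$ are $\lambda_1\ge\dots\ge\lambda_r$, with unit eigenvectors $v_i$.

The outputs are $F=X^\top W^\top A/\sqrt m$, the residual is $D=F-Y$, and the loss is $\mathcal L=\|D\|^2/n$. Both layers are trained by GD with step size $\eta$. Unmarked norms are Euclidean or spectral.

**Sharpness:** As in [14], $\Lambda(t)=\lambda_{\max}(M(t))$, where
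$$M=\tfrac{2}{mn}\big(\|A\|^2X^\top X+X^\top W^\top WX\big).$$
At a global minimum this is the top eigenvalue of the Hessian.

**Reference values:** Let $Q=Y^\top(X^\top X)^+Y\in[n/\lambda_1,\,n/\lambda_r]$. Let $\chi$ be the positive root of $\chi^2-(1+1/d)\chi=Q/m$, and put
$$\Lambda_0=\frac{2\lambda_1}{n}\Big(1+\frac1d\Big),\qquad \bar\Lambda=\frac{2\lambda_1}{n}\chi,\qquad c=\frac{\Lambda_0}{\bar\Lambda}\in(0,1),\qquad \delta=\max\{\eta\bar\Lambda-2,\,0\}.$$
We will see that $\bar\Lambda$ is essentially the final sharpness for small step sizes. The growth factor $1/c$ is of order $\sqrt{1+Q/m}$.

**Initialization:**

**Assumption 2.1.** For some $\nu\ge\sqrt{n/(\lambda_1m)}$,
$$\Big\|\tfrac1m[A(0),W(0)]^\top[A(0),W(0)]-\operatorname{diag}(1,I_d/d)\Big\|\le \frac{c\,\nu}{\sqrt d}.$$

The *symmetric initialization* of [14], defined for even $m\ge2d$, makes the left side zero and has $\Lambda(0)=\Lambda_0$. For it we take $\nu=\sqrt{n/(\lambda_1m)}$, which is $O(m^{-1/2})$ when $\lambda_1=\Theta(n)$.

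Independent entries $A_i\sim\mathcal N(0,1)$ and $W_{ij}\sim\mathcal N(0,1/d)$ satisfy the displayed bound with probability at least $1-6d/(mc^2\nu^2)$. Indeed, the matrix inside the norm has mean squared Frobenius norm at most $6/m$.

## 3 A Whole-Trajectory Analysis for 2-Layer Linear NN

### 3.1 Main Theorem

Write $\epsilon=\delta+\nu$ and $\omega=\nu+\delta^{3/2}$. Let $T$ be the first time at which $\eta\Lambda(t)>2-\nu$, with $T=\infty$ if there is none. For $t\ge T$, the accumulated size of the oscillations is measured by
$$B_t=\frac{4\eta^2}{mn^2}\sum_{k=T}^{t-1}\|XD(k)\|^2 .$$

**Theorem 1.** There are absolute constants $\epsilon_0,C>0$ with the following property. Suppose Assumption 2.1 holds and $\epsilon\le\epsilon_0$. Then there is a strictly increasing sequence $\Lambda^\circ_t$, starting at $\Lambda_0$ and tending to $\bar\Lambda$, such that:

1. **(Progressive sharpening)** For $t\le T$, the loss is nonincreasing and $|\Lambda(t)/\Lambda_t^\circ-1|\le C\nu$. If $\delta\ge C\nu$, then $T<\infty$.

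2. **(Edge of stability)** For all $t\ge T$,
$$\tfrac45B_t-C\omega\le\eta\big(\Lambda^\circ_t-\Lambda(t)\big)\le 2B_t+C\omega,\qquad B_t\le\tfrac52\delta+C\omega,$$
and
$$2-5\delta-C\omega\le\eta\Lambda(t)\le2+\delta+C\omega .$$
Moreover, $\sup_{t\ge T}\mathcal L(t)\le C\epsilon^2m\chi/\eta$ and $\sum_{t\ge T}\mathcal L(t)\le C\sqrt\epsilon\,m\chi/\eta$.

3. **(Convergence)** The weights converge to a global minimum. If $T<\infty$, then $\eta\Lambda(\infty)\ge2-(1+2/d)\delta-C\omega$. For Lebesgue-almost every initialization satisfying Assumption 2.1, $\Lambda(\infty)\le2/\eta$.

The theorem places no restriction on $Q/m$. For the symmetric initialization with $\lambda_1=\Theta(n)$, the condition on $\nu$ only asks that $m$ exceed a constant. The last assertion shows that, for almost every admissible initialization and *every* $\rho>0$, the sharpness eventually stays below $2(1+\rho)/\eta$.

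### 3.2 Linear Width and Its Optimality

Following [14], let $M^*=M-\frac{4\eta}{n^2m}(D^\top F)X^\top X$, $\Pi=I-v_1v_1^\top$ and $R=\Pi D$. Define $R'(0)=R(0)$ and $R'(t+1)=(I-\eta M^*(t)\Pi)R'(t)$.

**Corollary 3.1.** Take the symmetric initialization, any $\eta\le2/\Lambda(0)$, and $m\ge CQ$. In particular, $m\ge Cn/\lambda_r$ suffices. Then Theorem 1 applies with $\delta\le2Q/m$ and $\nu\le\sqrt{Q/m}$. Hence GD converges to a global minimum, and
$$\eta\Lambda(t)\le2+C(Q/m+\nu)\quad\text{for all }t.$$
If also $\lambda_1\ge2\lambda_2$ and $m\ge\lambda_1Q^2/n$, then $\|R(t)-R'(t)\|\le Cn\sqrt{\lambda_1}/(\lambda_r\sqrt m)$ for all $t$.

The first two conclusions of [14, Theorem 2] describe times at which $\eta\Lambda>2(1+\rho)$. For fixed $\rho\in(0,1]$ and $m\ge CQ/\rho^2$, the corollary shows that there are no such times. Its last statement gives their third conclusion, without the trajectory assumptions and without their factor $d$.

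**Proposition 3.2.** Fix $\eta>0$ and a rational $q>0$. Let $n=qm\to\infty$ with $n$ and $m$ even. There are datasets with $d=2$, $\lambda_1=n$, $\lambda_2=1$ and $Q=n$, so that $\Lambda_0=3$ and $\bar\Lambda=\frac32+\sqrt{\frac94+4q}$, for which the following hold.

1. From the symmetric initialization, GD converges to a global minimum of sharpness at least $(1-o(1))\bar\Lambda$. From every initialization in some neighborhood of it, $\sup_t\Lambda(t)\ge(1-o(1))\bar\Lambda$.
2. Suppose $\delta$ is positive and below an absolute constant, and $n$ is large. For almost every initialization in such a neighborhood, the sharpness reaches $(2+0.99\delta)/\eta$, the loss later reaches $\delta^2m\chi/(40\eta)$, and GD converges with $\Lambda(\infty)\le2/\eta$.

Take $\eta=1/3$ and $q$ large in part 1. Then $\eta\Lambda(0)=1$, yet $\eta\Lambda(t)$ becomes arbitrarily large. So the width $\Omega(Q)$ in the corollary is necessary. Part 1 also shows that the leading term $2+\delta$ in Theorem 1 is exact and that its exceptional null set cannot be removed.

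Part 2 gives $\|D(t)\|=\Omega(\delta\sqrt{mn})$. The route to linear width proposed in [14] was to prove $\|D(t)\|=O(\sqrt n)$. That bound therefore fails in the generality of Theorem 1.

### 3.3 The Proof Sketch

**Phase I.** We write the network exactly as one linear neuron plus an error matrix generated by the squares of the steps. After a time change, the neuron's output weight nearly solves a scalar integral equation. The exact solution is increasing for every dataset, and the equation is stable enough for GD to follow it until time $T$.

**Phases II–IV.** We treat the three EOS phases of [14] together. Oscillations can make the GD path very long, so we measure it in a norm that splits a sequence into a part of bounded variation and a square-summable part. This keeps the error matrix small, uniformly in the spectrum. The integral equation then shows that the oscillations lower $\eta\Lambda$ by an amount comparable to $B_t$. Inserting this into the one-step change of the loss bounds $B_t$ and closes the induction.

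## 4 Discussions and Open Problems

Our main limitation is that $\delta$ must lie below a small absolute constant, which we have not optimized. Finding the largest overshoot for which GD converges on all datasets is open. The blow-ups observed in [20] suggest that some restriction is needed.

Our sharpening statement gives monotonicity up to a factor $1+O(\nu)$. Theorem 1 of [14] gives an increase at every step, but only up to $1/\eta$ and under further assumptions. We also do not count the oscillations inside the band. Finally, the reduction to one neuron uses depth two and a linear activation, and other architectures will need new ideas.

## A Proof of Theorem 1

Throughout, $C$ and $O(\cdot)$ involve only absolute constants, and $\epsilon_0$ is sufficiently small.

### A.1 Detailed Settings

**Normalization:** GD does not change $W$ on the orthogonal complement of the inputs. We therefore restrict $W$ and $X$ to the span of the inputs, identified with $\mathbb R^r$. The letter $d\ge r$ keeps its meaning. Put
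$$Z_t=\frac{[A(t),W(t)]}{\sqrt{m\chi}},\qquad P_t=Z_t^\top Z_t=\begin{pmatrix}\alpha_t&b_t^\top\\ b_t&G_t\end{pmatrix},\qquad H=\frac{2\eta\chi}{n}XX^\top\succ0 .$$
Let $b_*$ solve $\sqrt m\,\chi X^\top b_*=Y$, and define
$$e_t=b_t-b_*,\qquad u_t=He_t,\qquad \ell_t=e_t^\top He_t,\qquad K_t=\alpha_tI+G_t,\qquad h=\|H\|.$$
Then $D(t)=\sqrt m\,\chi X^\top e_t$ and $B_t=\sum_{k=T}^{t-1}\|u_k\|^2$. The definitions also give
$$h=\eta\bar\Lambda\le2+\delta\le 3,\qquad \ell_t=\frac{2\eta}{m\chi}\mathcal L(t),\qquad \eta\Lambda(t)=\|H^{1/2}K_tH^{1/2}\|,$$
$$\|b_*\|^2=\frac{Q}{m\chi^2}=1-c,\qquad \|H^{1/2}b_*\|^2=\frac{hn}{\lambda_1m\chi^2}\le h\nu^2c^2 .$$
In particular,
$$\|u_t\|^2\le h\ell_t,\qquad |b_t^\top u_t|\le2\ell_t+h\nu^2c^2.\tag{1}$$

**Update rule:** GD reads
$$Z_{t+1}=Z_t(I-U_t),\qquad U_t=\begin{pmatrix}0&u_t^\top\\u_t&0\end{pmatrix}.$$
Hence $e_{t+1}=e_t-K_t^*u_t$, where $K^*_t=K_t-(b_t^\top u_t)I$. When $K_t^*\succeq0$,
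$$\ell_{t+1}-\ell_t=u_t^\top(K_t^*HK_t^*-2K_t^*)u_t\le\big(\eta\Lambda(t)+h|b_t^\top u_t|-2\big)\,u_t^\top K_t^*u_t.\tag{2}$$

**Reduction to one neuron:** Let $J=\operatorname{diag}(1,-I_r)$ and $\sigma=c/(d+1)$. Define $\xi_t=(a_t,w_t)\in\mathbb R\times\mathbb R^r$ by $\xi_0=(\sqrt c,0)$ and $\xi_{t+1}=(I-U_t)\xi_t$. That is,
$$a_{t+1}=a_t-w_t^\top u_t,\qquad w_{t+1}=w_t-a_tu_t.$$
Expanding the squares gives
$$a_t^2=c+\|w_t\|^2-\beta_t,\qquad \beta_t=\sum_{k<t}\big(a_k^2\|u_k\|^2-(w_k^\top u_k)^2\big).\tag{3}$$

Define the error matrix
$$E_t=P_t-\xi_t\xi_t^\top+\sigma J=\begin{pmatrix}\zeta_t&p_t^\top\\p_t&N_t\end{pmatrix}.$$
Assumption 2.1 and $1/\chi\le c$ give $\|E_0\|\le\nu c^2/\sqrt d$. Since $(I-U_t)J(I-U_t)=J-JU_t^2$,
$$E_{t+1}=(I-U_t)E_t(I-U_t)+\sigma JU_t^2,\qquad JU_t^2=\operatorname{diag}(\|u_t\|^2,-u_tu_t^\top).\tag{4}$$
Reading off the blocks of $P_t$,
$$b_t=a_tw_t+p_t,\qquad K_t=(a_t^2+\zeta_t)I+w_tw_t^\top+N_t.\tag{5}$$
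The first identity implies
$$a_t^2\|H^{1/2}w_t\|^2\le3\big(\ell_t+h\nu^2c^2+h\|p_t\|^2\big).\tag{6}$$

**The reference flow:** Let
$$\mathcal F[f](\tau)=\int_0^\tau He^{-(\tau-s)H}f(s)\,ds.$$
In an eigenbasis of $H$, this operator integrates each coordinate against a positive measure of mass at most one. We call this property *positivity* of $\mathcal F$. Define $\bar w$ and $\bar a$ by
$$\bar w'=-H(\bar w-b_*/\bar a),\qquad \bar a=\sqrt{c+\|\bar w\|^2},\qquad \bar w(0)=0 .$$
Equivalently, $\bar w=\mathcal F[b_*/\bar a]$. We will prove the theorem with
$$\tau_t=\sum_{k<t}a_k^2,\qquad \Lambda_t^\circ=\bar\Lambda\,\bar a(\tau_t)^2 .$$

### A.2 Phase I and Progressive Sharpening

We first show that the reference flow sharpens on every dataset.

**Lemma A.1.** The function $\bar a$ increases strictly from $\sqrt c$ to the limit $1$, and $\|\bar w-b_*/\bar a\|^2\le\bar a^{-2}-\bar a^2$.

*Proof.* Diagonalize $H=\operatorname{diag}(h_i)$ with $b_{*,i}\ge0$. Coordinates with $b_{*,i}=0$ remain zero, and we discard them. The others satisfy $\bar w_i>0$ for $\tau>0$.

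Put $y=\bar w-b_*/\bar a$ and $g=\bar a\bar a'=-\sum_ih_i\bar w_iy_i$. Then $g>0$ for small $\tau>0$. Solving $y_i'=-h_iy_i+b_{*,i}\bar a'/\bar a^2$ gives
$$\frac{e^{h_i\tau}y_i(\tau)}{b_{*,i}}=-\frac1{\sqrt c}+\int_0^\tau e^{h_is}\frac{\bar a'(s)}{\bar a(s)^2}\,ds .$$
If $\bar a'\ge0$ on $[0,\tau]$, the right side is nondecreasing in $h_i$. So there is $h_\circ>0$, depending on $\tau$, with
$$(h_i-h_\circ)\,y_i(\tau)\ge0\quad\text{for all }i.\tag{7}$$

Suppose $g$ has a first positive zero. At that time,
$$g'=\sum_ih_i^2y_i^2+\sum_ih_i^2\bar w_iy_i=\sum_ih_i^2y_i^2+\sum_ih_i(h_i-h_\circ)\bar w_iy_i>0 .$$
Here $y\ne0$ because an equilibrium cannot be reached in finite time. A positive derivative is impossible at a first zero. So $\bar a'>0$ for all $\tau>0$.

Positivity gives $\|\bar w\|\le\|b_*\|/\sqrt c$. Thus $\bar a$ has a finite limit $a_\infty$, and $\bar w\to b_*/a_\infty$. The equation $a_\infty^2=c+(1-c)/a_\infty^2$ forces $a_\infty=1$.

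Finally, (7) gives $h_\circ\langle\bar w,y\rangle\le-g\le0$. Therefore $\|y\|^2\le\|b_*\|^2/\bar a^2-\|\bar w\|^2\le\bar a^{-2}-\bar a^2$. ∎

Next we write GD in the same form. Set $a(\tau)=a_k$ and $p(\tau)=p_k$ on $[\tau_k,\tau_{k+1})$, and let $\hat w=\mathcal F[b_*/a]$.

**Lemma A.2.** Suppose $0<a_k\le3$ for $k\le t$. For $\tau\in[\tau_t,\tau_{t+1})$ we have $w_t-\hat w(\tau)=H^{1/4}v+v'$, where
$$\|v\|\le C\max_{k\le t}\sqrt{\ell_k},\qquad \|v'\|\le\sqrt d\,\max_{k\le t}\|p_k\|/a_k .$$

*Proof.* Let $\tilde w$ interpolate linearly between the points $(\tau_k,w_k)$. Put $g=\tilde w-w_k$ on $[\tau_k,\tau_{k+1})$. On this interval, $\|H^{-1/2}g\|\le3\sqrt{\ell_k}$ and
$$\tilde w'=-u_k/a_k=-H\big(\tilde w-b_*/a-g+p/a\big).$$
So $\tilde w=\hat w+\mathcal F[g]-\mathcal F[p/a]$.

Take $v=H^{-1/4}(\mathcal F[g]-g)$ and $v'=-\mathcal F[p/a]$. The bound on $v$ holds because $\|H^{5/4}e^{-sH}\|\le C(1+s)^{-5/4}$ is integrable. The bound on $v'$ follows from positivity, applied to each of the $r\le d$ coordinates. ∎

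**Lemma A.3.** For every finite $t\le T$:

- (a) $\ell_t\le\dots\le\ell_0\le4h\nu^2c^2$ and $0\le\beta_t\le C\nu c^2$.
- (b) $a_t\ge\max\{\sqrt{c/2},\|w_t\|\}$ and $\|E_t\|\le C\nu c\,a_t^2/\sqrt d$.
- (c) $|a(\tau)/\bar a(\tau)-1|\le C\nu$ for $\tau<\tau_{t+1}$, and $\|w_t-\bar w(\tau_t)\|\le C\nu$.
- (d) $\|H^{1/2}K_tH^{1/2}-a_t^2H\|\le C\nu ha_t^2$.

*Proof.* Let $L_t=(I-U_0)\cdots(I-U_{t-1})$, so that $\xi_t=L_t^\top\xi_0$. We prove (a)–(d) by induction, together with
$$\|L_t\|^2\le11a_t^2/c,\qquad \|L_t^{-1}\|\le2\|L_t\|.\tag{8}$$
For $k<t$ we use only (8) and the consequences $\max\{\sqrt{c/2},\|w_k\|\}\le a_k\le2$ and $\|E_k\|\le a_k^2/8$. Hence the constants do not grow with $t$.

*Step 1: the loss.* The bound on $\ell_0$ follows from $e_0=p_0-b_*$. Let $k<t$ and suppose $\ell_k\le\ell_0$. By (1), $|b_k^\top u_k|\le C\nu^2c^2$. By (5), $K_k^*\succeq\frac12a_k^2I$. Since $k<T$, (2) gives
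$$\ell_{k+1}\le\ell_k-\tfrac\nu4a_k^2\|u_k\|^2.\tag{9}$$
Thus the loss is nonincreasing, and $\sum_{k<t}a_k^2\|u_k\|^2\le C\nu c^2$. This proves (a).

Also, $|a_{k+1}/a_k-1|\le\|u_k\|\le C\nu$ for $k<t$, so $0<a_t\le3$. Now (3) gives the first part of (b).

*Step 2: the error matrix.* Telescoping gives
$$\|L_tJL_t^\top-J\|\le\sum_{k<t}\|L_k\|^2\|u_k\|^2\le C\nu\le\tfrac12 .$$
Write the first column of $L_t$ as $l=(l_0,l_1)$, where $l_0=a_t/\sqrt c\ge1/\sqrt2$. The vector $v=(\|l_1\|^2,-l_0l_1)$ is orthogonal to $l$. So $v^\top L_tJL_t^\top v\le0$, and hence $v^\top Jv\le\frac12\|v\|^2$. This inequality says that $\|l_1\|^2\le3l_0^2$.

From $L_tL_t^\top=2ll^\top-L_tJL_t^\top$ we get $\|L_t\|^2\le8l_0^2+\frac32\le11l_0^2$. The identity $L_t^{-1}=JL_t^\top(L_tJL_t^\top)^{-1}$ completes (8).

Iterating (4),
$$E_t=L_t^\top E_0L_t+\sigma\sum_{k<t}(L_{k+1}^{-1}L_t)^\top JU_k^2(L_{k+1}^{-1}L_t).$$
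Therefore
$$\|E_t\|\le\frac{Ca_t^2}{c}\Big(\|E_0\|+\frac\sigma c\sum_{k<t}a_k^2\|u_k\|^2\Big)\le\frac{C\nu c\,a_t^2}{\sqrt d}.$$

*Step 3: comparison with the flow.* Lemma A.2 gives $\|w_k-\hat w(\tau)\|\le C\nu c$ for $k\le t$ and $\tau\in[\tau_k,\tau_{k+1})$. With (3), this yields
$$\big|a^2-c-\|\hat w\|^2\big|\le C_1\nu c\quad\text{on }[0,\tau_{t+1}).$$
Let $\varrho$ be the supremum of $\max\{a/\bar a,\bar a/a\}$ on this interval. By positivity, $\varrho^{-1}\|\bar w\|\le\|\hat w\|\le\varrho\|\bar w\|$. Since $\|\bar w\|^2=\bar a^2-c$,
$$\varrho^{-2}+\frac c{\bar a^2}\big(1-C_1\nu-\varrho^{-2}\big)\le\frac{a^2}{\bar a^2}\le\varrho^2-\frac c{\bar a^2}\big(\varrho^2-1-C_1\nu\big).$$
If $\varrho^2>1+2C_1\nu$, both brackets are positive. As $\bar a\le1$, this contradicts the definition of $\varrho$. So $\varrho\le1+C\nu$. Positivity then gives $\|\hat w-\bar w\|\le C\nu$, proving (c).

Finally, (6) and $a_t^2\ge c/2$ give $\|H^{1/2}w_t\|^2\le Ch\nu^2a_t^2$. Part (d) follows from (5) and (b). ∎

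Parts (a), (c) and (d) give the first sentence of Theorem 1(1).

Suppose $T=\infty$. Then $\tau_t\to\infty$, so $h(1-C\nu)\le2-\nu$ and $\delta=O(\nu)$. This proves the rest of part 1. In this case (9) and $\|u_k\|^2\ge\lambda_{\min}(H)\ell_k$ show that $\ell_k$ decays geometrically. Hence $\sum_k\|u_k\|<\infty$, and the weights converge to a global minimum.

### A.3 Edge of Stability (Phases II–IV)

From now on $T<\infty$. Lemma A.3 gives
$$h\,\bar a(\tau_T)^2\ge2-C\nu,\qquad\text{and hence}\qquad 2+\delta-C\nu\le h\le2+\delta.\tag{10}$$
By Lemmas A.1 and A.3, for $\tau\ge\tau_T$,
$$1-\bar a(\tau)\le C\epsilon,\qquad \|\bar w(\tau)-b_*\|+\|\xi_T-(1,b_*)\|+\|e_T\|\le C\sqrt\epsilon,\qquad \|E_T\|\le\frac{C\nu}{\sqrt d}.\tag{11}$$
In particular, $\|E_T\|_F\le C\nu$.

To control the oscillations, we define for a real sequence $f=(f_T,\dots,f_t)$
$$\|f\|_*=\inf_{f=f'+f''}\big(V(f')+\|f''\|_2\big),\qquad V(f')=|f'_T|+\sum_k|f'_{k+1}-f'_k| .$$
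For sequences of vectors or matrices, $\|\cdot\|_*^2$ is the sum of the squared norms of the entries, in a fixed orthonormal basis. Write $(f\cdot g)_k=\sum_{j=T}^{k-1}f_j(g_{j+1}-g_j)$.

**Lemma A.4.**

- (a) $\max_k\|f_k\|\le\|f\|_*$.
- (b) $\|fg\|_*\le\|f\|_*\|g\|_*$ and $\|f\cdot g\|_*\le4\|f\|_*\|g\|_*$.
- (c) If $y_T=0$ and $y_{k+1}=(1-\gamma)y_k+\gamma f_k$ with $\gamma\in[0,1]$, then $\|y\|_*\le\|f\|_*$.
- (d) Appending a term $f_{t+1}$ gives a sequence of norm at most $2\|f\|_*+\|f_{t+1}-f_t\|_F$.

*Proof.* It suffices to treat scalars. The other cases follow from the triangle inequality and submultiplicativity for the Frobenius norm. Part (a) is immediate.

The first bound in (b) follows from $V(f'g')\le V(f')V(g')$, after placing the other three products in the square-summable part. For the second, $V(f\cdot g')\le\|f\|_*V(g')$. Summation by parts gives
$$(f\cdot g'')_k=f_kg_k''-f_Tg_T''-\sum_{j<k}(f_{j+1}-f_j)g_{j+1}'' .$$
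The increments of $f$ have $\ell^2$ norm at most $2\|f\|_*$. So the three terms have norms at most $1$, $1$ and $2$ times $\|f\|_*\|g''\|_2$.

In (c), $y$ is a nonnegative combination, of total weight at most one, of right shifts of $f$ padded with zeros. Such shifts do not increase the norm. For (d), extend a decomposition by $f'_{t+1}=f_{t+1}$ and $f''_{t+1}=0$. ∎

The next two lemmas assume that, for some $t\ge T$ and some $\theta\in[\epsilon,\theta_0]$,
$$B_{t+1}\le\theta,\qquad \max_{k\le t}\ell_k\le\theta^2.\tag{12}$$
Here $\theta_0$ is a small absolute constant, and no constant below depends on $\theta$. We will then prove (12) by induction. Put
$$s_k=-\sum_{j=T}^{k-1}u_j,\qquad \Phi_k=(I-U_T)\cdots(I-U_{k-1}),\qquad \bar K=I+b_*b_*^\top .$$
We compute $\|\cdot\|_*$ in an eigenbasis of $\tilde H=\bar K^{1/2}H\bar K^{1/2}$, whose eigenvalues we call $\tilde h_i$.

**Lemma A.5.** Under (12), $\|s\|_*+\|\Phi-I\|_*\le C\sqrt\theta$ on $[T,t]$.

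*Proof.* First consider a window $[T,j]$, with $j\le t$, on which $\|s\|_*\le1/12$. Let
$$S_k=\begin{pmatrix}0&s_k^\top\\s_k&0\end{pmatrix},\qquad \Psi=\Phi-I.$$
Then $\Psi=S+\Psi\cdot S$. Lemma A.4(b) gives
$$\|\Psi\|_*\le C\|s\|_*,\qquad\|\Psi-S\|_*\le C\|s\|_*^2.\tag{13}$$

Multiplication by a constant matrix $\gamma I+N$ has norm at most $|\gamma|+\|N\|_F$ for $\|\cdot\|_*$. By (5), (11) and the definition of $E_T$, multiplication by $P_T$ or $\bar K^{\pm1/2}$ therefore has norm $O(1)$. Multiplication by $K_T-\bar K$ has norm $O(\sqrt\epsilon)$.

Expand $P_k=\Phi_k^\top P_T\Phi_k$ using (13). The lower left block of $S_kP_T+P_TS_k$ is $K_Ts_k$. Hence
$$e_k=\bar Ks_k+f_k,\qquad \|f\|_*\le C\big(\sqrt\epsilon+\|s\|_*^2\big).$$
Set $y=\bar K^{1/2}s$, $\tilde f=\bar K^{-1/2}f$ and $\tilde u=\bar K^{1/2}u$. Then
$$y_{k+1}-y_k=-\tilde u_k=-\tilde H(y_k+\tilde f_k).$$

Consider coordinate $i$.

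- If $\tilde h_i\le1$, Lemma A.4(c) gives $\|y^{(i)}\|_*\le\|\tilde f^{(i)}\|_*$.
- If $\tilde h_i>1$, then $y^{(i)}=-\tilde f^{(i)}+\tilde u^{(i)}/\tilde h_i$, so $\|y^{(i)}\|_*\le\|\tilde f^{(i)}\|_*+\|\tilde u^{(i)}\|_2$.

Summing squares and using $B_{t+1}\le\theta$, we get
$$\|s\|_*\le C_2\big(\sqrt\theta+\|s\|_*^2\big).\tag{14}$$

Now induct on $j$. The norm is zero for $j=T$. If it is at most $2C_2\sqrt\theta$ on $[T,j]$ with $j<t$, then it is at most $(4C_2+1)\sqrt\theta$ on $[T,j+1]$, by Lemma A.4(d). For small $\theta_0$, (14) applies and restores the bound $2C_2\sqrt\theta$. The bound on $\Phi$ follows from (13). ∎

Let $\omega_\theta=\nu+\theta^{3/2}$, and set $B(\tau)=B_k$ on $[\tau_k,\tau_{k+1})$. Convolutions with functions on $[\tau_T,\infty)$ are taken from $\tau_T$.

**Lemma A.6.** There is a kernel $\psi\ge0$, depending only on $H$ and $b_*$, with $\int_0^\infty\psi=\frac{1-c}{2-c}$, such that (12) implies the following for $T\le k\le t$:

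- (a) $\sum_{j=T}^t\ell_j\le C\sqrt\theta$ and $\|H^{1/2}w_k\|\le C\theta$.
- (b) $(a_k^2-C\omega_\theta)I\preceq K_k-w_kw_k^\top\preceq(a_k^2+\sigma B_k+C\omega_\theta)I$.
- (c) $a_k^2=\bar a(\tau_k)^2-B_k+(\psi*B)(\tau_k)+O(\omega_\theta)$.

*Proof.* *Step 1: parts (a) and (b).* Lemma A.5 gives $a_k=1+O(\sqrt\theta)$ and $P_k=P_T+O(\sqrt\theta)$. Iterate (4) from time $T$, using $\Phi_{j+1}^{-1}\Phi_k=I+O(\sqrt\theta)$ and $\sigma\le1/d$. This gives
$$E_k=\sigma\operatorname{diag}\Big(B_k,\,-\sum_{j=T}^{k-1}u_ju_j^\top\Big)+O(\omega_\theta/\sqrt d).$$
With (5), this proves (b). It also shows $\|p_k\|\le C\omega_\theta/\sqrt d$, so (6) gives the bound on $H^{1/2}w_k$.

Summing the identity $\alpha_{j+1}-\alpha_j=-2\ell_j-2b_*^\top u_j+u_j^\top G_ju_j$, we get
$$2\sum_{j=T}^{t-1}\ell_j=\alpha_T-\alpha_t+2b_*^\top s_t+O(B_t)=O(\sqrt\theta).$$
Since $\ell_t\le\theta^2$, (a) follows.

*Step 2: a scalar equation.* By (a), $(w_j^\top u_j)^2\le C\theta^2\ell_j$. Together with (3) and Lemma A.3(a), this gives $\beta_k=B_k+O(\omega_\theta)$.

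On $[0,\tau_{t+1})$ we have $a/\bar a=1+O(\sqrt\theta)$ and $a^2\ge c/2$. Positivity gives
$$\|\hat w-\bar w\|\le C\sqrt\theta,\qquad \|H^{1/2}\hat w\|\le\sqrt{2/c}\,\|H^{1/2}b_*\|\le C\nu.$$
So $\|H^{1/4}\hat w\|^2\le\|\hat w\|\,\|H^{1/2}\hat w\|\le C\nu$. For $\tau\in[\tau_k,\tau_{k+1})$, Lemma A.2 now yields
$$\|w_k\|^2-\|\hat w(\tau)\|^2=O(\sqrt\nu\,\theta+\omega_\theta+\theta^2)=O(\omega_\theta).$$
Put $z=\bar a^2-a^2$ on $[\tau_T,\tau_{t+1})$. By (3),
$$z=\|\bar w\|^2-\|\hat w\|^2+B+O(\omega_\theta).$$

On this interval, $1/a-1/\bar a=\frac z2(1+O(\sqrt\theta))$. Before $\tau_T$, the same difference is $O(\nu/\bar a)$. By positivity,
$$\hat w(\tau)-\bar w(\tau)=\frac12\int_{\tau_T}^\tau He^{-(\tau-s)H}b_*\,z(s)\,ds+O(\nu+\sqrt\theta\,\|z\|_\infty),$$
and the integral has norm at most $\|z\|_\infty$. Take the inner product with $\hat w+\bar w=2b_*+O(\sqrt\theta)$. Writing $\tilde b=H^{1/2}b_*$ and $\phi(s)=\tilde b^\top e^{-sH}\tilde b$, we obtain
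$$z+\phi*z=B+O(\omega_\theta+\sqrt\theta\,\|z\|_\infty).\tag{15}$$

*Step 3: solving the equation.* Let $\psi(s)=\tilde b^\top e^{-s(H+\tilde b\tilde b^\top)}\tilde b\ge0$. Duhamel's formula gives $\psi=\phi-\phi*\psi$ on $[0,\infty)$. Since $\int\phi=1-c$, we get $\int\psi=\frac{1-c}{2-c}$.

The same identity shows that $f\mapsto f-\psi*f$ inverts $f\mapsto f+\phi*f$. So (15) becomes
$$z=B-\psi*B+O(\omega_\theta+\sqrt\theta\,\|z\|_\infty).$$
For small $\theta_0$ this implies $\|z\|_\infty\le C\theta$. The error is then $O(\omega_\theta)$, which proves (c). ∎

Since $B$ is nondecreasing, $0\le(\psi*B)(\tau_k)\le\frac{1-c}{2-c}B_k$. Combining Lemma A.6 with $h=2+O(\epsilon)$ gives
$$\eta\Lambda_k^\circ-2B_k-C\omega_\theta\le\eta\Lambda(k)\le\eta\Lambda^\circ_k-2\kappa B_k+C\omega_\theta,\tag{16}$$
where
$$\kappa=\frac1{2-c}-\sigma\ge\frac1{2-c}+\frac{2-c}2-1\ge\sqrt2-1>\frac25 .$$

**Lemma A.7.** There is an absolute constant $C_*$ such that (12) holds for all $t\ge T$ with $\theta=C_*\epsilon$. Moreover, $B_t\le\delta/\kappa+C\omega$ for all $t\ge T$.

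*Proof.* Assume (12) at time $t$, and let $T\le k\le t$. By (1) and Lemma A.6,
$$|b_k^\top u_k|\le C\theta^2,\qquad K_k^*=I+w_kw_k^\top+O(\theta).$$
So $K_k^*\succeq0$, and $u_k^\top K_k^*u_k=(1+O(\theta))\|u_k\|^2+O(\theta^2\ell_k)$.

By (16), the first factor on the right of (2) is at most $\delta+C\omega_\theta-2\kappa B_k$, a number of size $O(\theta)$. Hence
$$\ell_{k+1}-\ell_k\le(\delta+C\omega_\theta-2\kappa B_k)\|u_k\|^2+C\theta^3\ell_k .$$
We sum this over $k$. Note that
$$2\sum_{k=T}^tB_k\|u_k\|^2=B_{t+1}^2-\sum_{k=T}^t\|u_k\|^4\ge B_{t+1}^2-3\theta^2B_{t+1}.$$
Using $\ell_T\le12\nu^2$ and Lemma A.6(a), we obtain
$$\ell_{t+1}+\kappa B_{t+1}^2\le(\delta+C\omega_\theta)B_{t+1}+C\omega_\theta^2.\tag{17}$$

If $\omega_\theta\le2\epsilon$, then (17) gives $B_{t+1}\le C_3\epsilon$ and $\ell_{t+1}\le C_3^2\epsilon^2$, with $C_3$ independent of $\theta$. For small $\epsilon_0$, it follows that $B_{t+2}\le B_{t+1}+3\ell_{t+1}\le2C_3\epsilon$.

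Choose $C_*=\max\{2C_3,4\}$. Then choose $\epsilon_0$ so small that $\theta=C_*\epsilon$ satisfies $\theta\le\theta_0$ and $\theta^{3/2}\le\epsilon$. Now (12) passes from $t$ to $t+1$. It holds at $t=T$ by Lemma A.3(a), so it holds for all $t\ge T$.

Finally, $\omega_\theta\le C\omega$ for this choice of $\theta$, and (17) gives the bound on $B_t$. ∎

This proves Theorem 1(2). Its first display is (16) with Lemma A.7. The band follows because $2-C\nu\le\eta\Lambda_t^\circ\le2+\delta$ for $t\ge T$, by (10) and Lemma A.1. The loss bounds are (12) and Lemma A.6(a). Also, $a_t^2\ge c/2$ for all $t$, so $\Lambda_t^\circ$ increases strictly to $\bar\Lambda$.

### A.4 Convergence and the Limiting Sharpness

**Convergence.** The case $T=\infty$ was treated above. If $T<\infty$, Lemma A.5 holds on every window with the same bound. By a diagonal argument, each entry of $\Phi_k$ is a sequence of bounded variation plus a square-summable sequence on $[T,\infty)$. So $Z_k=Z_T\Phi_k$ converges. Since $\sum_k\ell_k<\infty$, the limit has zero loss.

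**Lower bound.** By dominated convergence, $(\psi*B)(\tau_k)\to\frac{1-c}{2-c}B_\infty$. Lemmas A.6 and A.7 give
$$\eta\Lambda(\infty)\ge h-\frac{2B_\infty}{2-c}-C\omega\ge h-\frac{2\delta}{\kappa(2-c)}-C\omega .$$
Here $\kappa(2-c)=1-\frac{c(2-c)}{d+1}\ge\frac d{d+1}$. With (10), this is the claimed bound.

**Upper bound.** This is the argument of [1, 4, 7]. The GD map is polynomial. At zero weights, the eigenvalues of its Jacobian lie in $\{1,1\pm\|Hb_*\|\}$, and $\|Hb_*\|\le3\nu<1$. So its Jacobian determinant vanishes only on a null set, and preimages of null sets are null.

At a global minimum with $\eta\Lambda>2$, the Jacobian is symmetric and has an eigenvalue below $-1$. Let $\Pi_u$ project onto its eigenspaces with eigenvalues of modulus greater than one. Consider two distinct points whose orbits stay in a sufficiently small closed ball around this minimum. If their difference $v$ satisfies $\|\Pi_uv\|\ge\|(I-\Pi_u)v\|$, then this inequality persists and $\|\Pi_uv\|$ grows geometrically, which is impossible.

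The points whose orbits stay in the ball thus form a closed set meeting each translate of the range of $\Pi_u$ at most once. This set is null by Fubini's theorem. The interiors of countably many such balls cover all minima with $\eta\Lambda>2$. An orbit converging to one of these minima eventually enters one of the null sets. Taking preimages completes the proof of Theorem 1. ∎

## B Proofs for Section 3.2

### B.1 Proof of Corollary 3.1

The equation for $\chi$ gives $1/c\le1+Q/m$, so $\delta\le2Q/m$. Since $Q\ge n/\lambda_1$, we have $\nu\le\sqrt{Q/m}$. Theorem 1 therefore applies and gives the first claims.

For the last claim, $m\ge\lambda_1Q^2/n$ means $Q/m\le\nu$, so $\epsilon\le3\nu$. We also have $c\ge1/2$ and $\chi\le3$. For $t\le T$, $\mathcal L(t)\le\mathcal L(0)=1$. For $t\ge T$, Theorem 1(2) and (10) give $\mathcal L(t)\le C\epsilon^2/\nu^2\le C$. Thus $\|D(t)\|\le C\sqrt n$ for all $t$.

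We have $\eta M^*(t)=\frac{2\eta\chi}nX^\top K_t^*X$ and $D(t+1)=(I-\eta M^*(t))D(t)$. By (1), (5) and Lemmas A.3 and A.6,
$$K_t^*\succeq I/8,\qquad a_t^2\le1+C\nu,\qquad \big\|\eta M^*(t)-a_t^2\tfrac h{\lambda_1}X^\top X\big\|\le Ch\nu .$$
So $\|\eta\Pi M^*v_1\|\le Ch\nu$. On the span of $v_2,\dots,v_r$, the eigenvalues of $\eta\Pi M^*\Pi$ lie in $[\gamma,3/2]$, where $\gamma=h\lambda_r/(8\lambda_1)$. Hence $I-\eta\Pi M^*\Pi$ contracts this span by the factor $1-\gamma$.

The sequence $\Pi R'$ evolves by this contraction. The sequence $R$ evolves by the same contraction, with the added term $-\eta\Pi M^*v_1(v_1^\top D)$. Therefore
$$\|R(t)-\Pi R'(t)\|\le \frac{Ch\nu\sqrt n}{\gamma},\qquad |v_1^\top R'(t)|\le Ch\nu\sum_{k<t}\|\Pi R'(k)\|\le\frac{Ch\nu\sqrt n}\gamma .$$
Substituting the values of $\gamma$ and $\nu$ gives the claim. ∎

### B.2 Proof of Proposition 3.2

Choose orthogonal vectors $Y,Y'\in\{\pm1\}^n$, and let $X$ have rows $Y'^\top$ and $Y^\top/\sqrt n$. Then $XX^\top=\operatorname{diag}(n,1)$, $Q=n$, and the first coordinate of $b_*$ is zero.

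**Part 1.** At the symmetric initialization, the first column of $W$ is orthogonal to $A$ and to the second column. By induction, it stays constant and orthogonal to both, and $u_{t,1}=0$. The weights therefore follow the same trajectory if we rescale the first row of $X$. This rescaling leaves $Q$, $\chi$ and $K_t$ unchanged.

Rescale so that the new value of $\eta\bar\Lambda$ is $1$. The new value of $\nu$ tends to zero, and $T=\infty$ by (10). Theorem 1 and Lemma A.3 give convergence to a global minimum with $K_\infty\succeq(1-o(1))I$. For the original data, this means $\Lambda(\infty)\ge(1-o(1))\bar\Lambda$. The claim about a neighborhood follows from the continuity of a fixed, sufficiently late iterate.

**Part 2.** Shrink the neighborhood so that Assumption 2.1 holds with $\nu=m^{-1/2}$. Take $\delta$ small and then $n$ large, so that each error term $C\omega$ below is at most $\delta/100$.

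By part 1, there is $t_1\ge T$ with $\eta\Lambda(t_1)\ge2+0.99\delta$. By (16),
$$\eta\Lambda^\circ_{t_1}\ge2+0.98\delta,\qquad B_{t_1}\le\delta/40.$$
For almost every initialization, Theorem 1 gives $\eta\Lambda(\infty)\le2$. Then (16) forces $B_\infty>\delta/4$. Let $t_2$ be the first time with $B_{t_2}\ge\delta/4$.

For $t_1\le k<t_2$, Lemma A.6 gives
$$h(K_k^*)_{11}\ge\eta\Lambda_k^\circ-2B_k-C\omega\ge2+0.47\delta.$$
The $(1,1)$ entry of $K_k^*HK_k^*-2K_k^*$ is thus at least $(K_k^*)_{11}\big(h(K_k^*)_{11}-2\big)\ge\delta/4$. Its other entries are $O(1)$. Moreover,
$$\sum_{k\ge T}u_{k,2}^2\le\frac hn\sum_{k\ge T}\ell_k=O(1/n).$$
Sum the identity in (2) over $t_1\le k<t_2$, and bound the cross terms by Cauchy–Schwarz. For large $n$,
$$\ell_{t_2}\ge\frac\delta4\Big(\frac\delta4-\frac\delta{40}\Big)-O(n^{-1/2})\ge\frac{\delta^2}{20}.$$
Since $\mathcal L=m\chi\ell/(2\eta)$, this is the claimed loss spike. ∎
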